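\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tra}{^{\mathsf T}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\clip}[1]{[\![#1]\!]}
\newcommand{\Leff}{L_{\mathrm{eff}}}

\title{Counting the degrees of freedom that survive in\\ Gaussian process networks with arbitrary hidden wiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To how many input directions does a random deep network remain sensitive?
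We study feed-forward networks of independent stationary Gaussian processes with any wiring among the neurons, including dense and residual connections.
We assume that the $k$ inputs enter isotropically, and we measure the singular values of the Jacobian against their root-mean-square value under the prior.
We prove that a constant fraction of them survives if and only if the same network with a \emph{single} input has a small derivative with probability exponentially small in $k$.
A matching criterion decides when the Jacobian is nearly an isometry.
The constants do not depend on $k$, the depth, the width or the wiring.
For product kernels without residual connections, we turn this into a condition on collisions between two random paths, which is necessary and sufficient up to a factor of 16 in width.
We then find the isometry threshold of every translation-invariant pattern of skip connections.
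Some patterns of width $D$ are nearly isometric on $o(D)$ inputs at every depth, although their mean path length grows as a power of the depth.
\end{abstract}

Duvenaud, Rippel, Adams and Ghahramani \cite{duvenaud} proposed comparing architectures through the priors on functions that they define.
They found two defects in deep Gaussian processes (GPs).
With one input, the derivative becomes very small in most places.
With several inputs, one singular value of the Jacobian comes to dominate the others.
Following Neal \cite{neal}, they connected the input to every layer, and showed in simulations that this restores the spectrum.

That leaves open the question behind their paper: which architectures preserve a given number of input directions?
Later work has treated particular families, mostly by computing moments or by taking the width to infinity.
Here we give a necessary and sufficient condition that allows any wiring among the neurons and requires no limit in width.

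Our main result, Theorem~\ref{thm:main}, says that the first defect determines the second.
Suppose that the inputs enter isotropically.
Let $Z$ be the squared norm of the derivative when the network has one input, scaled to have mean one.
On the same scale, the network with $k$ inputs keeps a constant fraction of its singular values of order one exactly when
\[
\PP(Z\le c)\le e^{-ck}\qquad\text{for some constant } c>0 .
\]
The difficult direction is necessity.
It requires a concentration inequality for the spectrum that does not deteriorate with depth, although the Jacobian is a polynomial of unbounded degree in the weights.
Theorem~\ref{thm:stable} provides one.

For product kernels without residual connections, we next show how to read the answer from the wiring, up to a factor of 16 in width (Theorem~\ref{thm:paths}).
The relevant quantity is the number of neurons shared by two random paths from the output to the input.
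Input connections keep this number small by making paths short.
We exhibit skip connections that keep it small while paths grow long.
Finally, we extend the path criterion to dropout and to rectifier networks, with larger factors in width.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{Relating architectures to random Jacobians}
\label{sec:model}

This section defines the networks we study and the two numbers that we will compare.

\subsection{Networks of Gaussian processes}

A network has an input $x\in\mathbb R^k$ and neurons
\[
z_v=f_v(x,z_1,\dots,z_{v-1}),\qquad v=1,\dots,n .
\]
The $f_v$ are independent, zero-mean, stationary GPs with continuously differentiable paths.
Each kernel may ignore some arguments, or depend only on some linear combinations of them.
The output is a fixed matrix $O$ applied to $(x,z_1,\dots,z_n)$.

Fix $x$.
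By stationarity, the gradient of $f_v$ at the point where it is evaluated has a fixed law $\mathcal N(0,K_v)$, independently of $f_1,\dots,f_{v-1}$.
The chain rule therefore gives the Jacobian $J$ as
\begin{equation}
G_0=I_k,\qquad
G_v=\begin{bmatrix}G_{v-1}\\ \xi_v\tra K_v^{1/2}G_{v-1}\end{bmatrix},\qquad
J=OG_n,
\label{eq:model}
\end{equation}
where the $\xi_v$ are independent standard Gaussian vectors.
We call $(K_1,\dots,K_n,O)$ the \emph{architecture}.

The standard and input-connected deep GPs of \cite{duvenaud} have this form.
So do densely connected networks, sparse networks, and linear networks with independent zero-mean Gaussian weights.
Residual networks $h_\ell=h_{\ell-1}+f^{(\ell)}(h_{\ell-1})$ are included too, because $h_\ell$ is a linear combination of inputs and neurons.
Weight sharing and normalization layers are not included.

An architecture is \emph{isotropic} if $K_v=\diag(p_{v0}I_k,K_v')$ for every $v$, and $O$ reads only the neurons.
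For example, a squared-exponential kernel may use one lengthscale for all coordinates of $x$, and a residual network may begin with a random embedding layer.
An isotropic architecture defines a network for every $k$, by keeping $p_{v0}$, $K_v'$ and the output weights fixed.
The law of $J$ is invariant under orthogonal transformations of the input.
Restricting $J$ to a fixed subspace of dimension $k'$ gives, in law, the Jacobian of the network with $k'$ inputs.

\subsection{Measuring the pathology}

Let $S=J\tra J$, with eigenvalues $s_1^2,\dots,s_k^2$.
For an isotropic architecture $\E S$ is a multiple of the identity.
We assume that it is nonzero, and scale the output so that $\E S=I_k$.
We summarize the spectrum by the mean singular value
\[
R_k=\frac1k\,\E\sum_{i=1}^k s_i\in[0,1].
\]
Since $\frac1k\E\sum_i(s_i-1)^2=2(1-R_k)$, values near one mean that $J$ is nearly an isometry in mean square.
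At the other extreme, if $\theta$ is the expected fraction of singular values above $c$, then Cauchy--Schwarz gives
\begin{equation}
c\,\theta\le R_k\le c+\sqrt\theta .
\label{eq:fraction}
\end{equation}
So $R_k$ is near zero exactly when almost all singular values are negligible.
We call this \emph{collapse}.

This scaling differs from that of \cite{duvenaud}, where singular values are compared within each draw.
For fixed $k$, $R_k\to1$ forces the condition number to tend to one in probability, which excludes their pathology.
Collapse in our sense covers two cases: a few directions dominate, or the whole Jacobian is typically far below its root-mean-square size.
We do not distinguish between them.

Our second number involves only the network with one input.
Let $Z=|J|^2$ for that network, and set
\[
\Lambda(t)=-\log\E e^{-tZ},\qquad V_k=\frac{\Lambda(k)}{k}.
\]
The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$ and $\Lambda(t)\le t$.
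Hence $V_k\in(0,1]$.

\section{Characterizing the stability of the Jacobian}
\label{sec:stable}

This section shows that a change of prior with relative entropy much smaller than $k$ barely moves the Jacobian, outside a subspace of small dimension.
Isotropy is not needed here.

We measure the size of a matrix by its clipped singular values:
\[
\clip{X}^2=\sum_i\min\{s_i(X)^2,1\}=\min_Y\big(\|X-Y\|_F^2+\rank Y\big).
\]
The second form follows from the Eckart--Young theorem, and shows that $\clip{\cdot}$ satisfies the triangle inequality.
For a positive semidefinite $d\times d$ matrix $\Sigma$ with eigenvalues $\lambda_i$, define
\[
F(\Sigma)=d-\|(I-\Sigma)_+\|_F^2=\sum_i f(\lambda_i),\qquad f(\lambda)=1-(1-\lambda)_+^2,
\]
where $(\cdot)_+$ is the positive part.
The function $f$ is nondecreasing, and $\min\{\lambda,1\}\le f(\lambda)\le\min\{2\lambda,1\}$.

\subsection{A single neuron}

The randomness of a neuron lowers $F$ on average.
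The first lemma shows that this decrease is large enough to absorb the first-order effect of any perturbation of that neuron.

\begin{lemma}
\label{lem:step}
Let $z=z_0+\Phi\tra\xi$, where $\xi$ is standard Gaussian.
Put $M=\Phi\tra\Phi$ and $\beta=\|M\|_{\mathrm{op}}$.
Suppose that $B\succeq0$ and $\Sigma:=B+z_0z_0\tra+M\preceq I$.
Let $e$ and $\rho$ be random, with any dependence on $\xi$, and satisfy $|e|\le\rho\sqrt\beta$.
Then
\[
\E F\big(B+(z+e)(z+e)\tra\big)\le F(\Sigma)+C\,\E\rho^2 .
\]
\end{lemma}

\begin{proof}
Write $W=I-B-zz\tra$, $\bar W=\E W=I-\Sigma$, $Y=W_+$ and $\Delta=\|Y-\bar W\|_F$.
Since $Y\succeq W$ and $\bar W\succeq0$,
\[
\E\|Y\|_F^2-\|\bar W\|_F^2=\E\Delta^2+2\operatorname{tr}\big((\E Y-\bar W)\bar W\big)\ge\E\Delta^2 .
\]
Thus $\E F(B+zz\tra)\le F(\Sigma)-\E\Delta^2$.

The map $W\mapsto\|W_+\|_F^2$ is convex with gradient $2W_+$.
Replacing $z$ by $z+e$ therefore raises $F$ by at most $4e\tra Yz+2e\tra Ye$.
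Let $\Pi$ be the orthogonal projection onto the range of $Y$.
As $0\preceq Y\preceq I$ and $\beta\le1$, we obtain
\begin{equation}
\E F\big(B+(z+e)(z+e)\tra\big)\le F(\Sigma)-\E\Delta^2+4\,\E\big[\rho\sqrt\beta\,|\Pi z|\big]+2\,\E\rho^2 .
\label{eq:step}
\end{equation}
It suffices to show that $\beta\,\E|\Pi z|^2\le C\,\E\Delta^2$, because the cross term in \eqref{eq:step} is then at most $\E\Delta^2+C\,\E\rho^2$.
We may assume $\beta>0$.

Put $\beta'=\beta+|z_0|^2$, and note that $W-\bar W=z_0z_0\tra+M-zz\tra$.
If $\Pi z\ne0$, let $y=\Pi z/|\Pi z|$.
Then $y\tra Yy=y\tra Wy$ and $y\tra z=|\Pi z|$, so
\begin{equation}
|\Pi z|^2=y\tra(z_0z_0\tra+M)y-y\tra(Y-\bar W)y\le\beta'+\Delta .
\label{eq:piz}
\end{equation}

Next choose a top eigenvector of $M$ having nonnegative inner product with $z_0$.
Let $w$ be the unit vector bisecting the angle between the two, or the unit eigenvector itself if $z_0=0$.
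Then $a:=w\tra z_0\ge|z_0|/\sqrt2$ and $\sigma^2:=w\tra Mw\ge\beta/2$.
Write $w\tra z=a+\sigma\zeta$, with $\zeta$ standard normal.
Using $Y\succeq W$ again,
\[
\Delta\ge w\tra(W-\bar W)w=\sigma^2(1-\zeta^2)-2a\sigma\zeta .
\]
On the event $-\frac12\le\zeta\le-\frac14$ this is at least $\sigma(\sigma+a)/2$, so $\Delta^2\ge\beta\beta'/16$.
Hence $\beta^2\le\beta\beta'\le C\,\E\Delta^2$.
By \eqref{eq:piz}, $\beta\,\E|\Pi z|^2\le\beta\beta'+\frac12(\beta^2+\E\Delta^2)\le C\,\E\Delta^2$.
\end{proof}

\subsection{The whole network}

We use Talagrand's inequality \cite{talagrand}: any law $\nu$ on $\mathbb R^d$ can be coupled to a standard Gaussian with mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$.

\begin{theorem}
\label{thm:stable}
Consider any architecture of the form \eqref{eq:model}.
Let $\QQ$ be a law for $(\xi_1,\dots,\xi_n)$ with relative entropy $H<\infty$ with respect to the standard Gaussian law $\PP$.
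There is a coupling of the Jacobian $J$ under $\PP$ and the Jacobian $J'$ under $\QQ$ such that
\[
\E\clip{J-J'}^2\le C\sqrt{H\,\E\|J\|_F^2}+CH .
\]
\end{theorem}

\begin{proof}
\emph{Coupling.}
Build the two networks one neuron at a time.
Given the past of both, couple a standard Gaussian $\xi_v$ with $\xi_v'\sim\QQ(\,\cdot\mid\xi_1',\dots,\xi_{v-1}')$ by Talagrand's inequality.
Put $\delta_v=\xi_v'-\xi_v$.
The chain rule for relative entropy gives $\E\sum_v|\delta_v|^2\le2H$.

Fix $\varepsilon>0$, and place the two networks side by side in a matrix with $2k$ columns:
\[
X_v=\big[\,\varepsilon G_v,\ \ G_v'-G_v\,\big],\qquad
T=\begin{bmatrix}0&\varepsilon^{-1}I_k\\0&I_k\end{bmatrix}.
\]
Then $X_vT=[\,0,\ G_v'\,]$ and $\|T\|_{\mathrm{op}}^2=1+\varepsilon^{-2}$.
The row added at step $v$ is
\begin{equation}
\xi_v\tra K_v^{1/2}X_{v-1}+\delta_v\tra K_v^{1/2}X_{v-1}T .
\label{eq:row}
\end{equation}

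\emph{Averaging over later neurons.}
Define deterministic positive semidefinite matrices backwards from $A_n=O\tra O$, by splitting off the last row and column:
\[
A_v=\begin{bmatrix}A'&c\\c\tra&u\end{bmatrix},\qquad A_{v-1}=A'+uK_v .
\]
By \eqref{eq:model}, $G_v\tra A_vG_v$ is a martingale, so $A_0=\E J\tra J$.
For an orthogonal projection $P$ on $\mathbb R^k$, write
\[
\hat P=\diag(P,P),\qquad \Sigma_v(P)=\hat PX_v\tra A_vX_v\hat P .
\]
Let $X=X_{v-1}\hat P$.
If $u>0$, set
\[
B=X\tra(A'-cc\tra/u)X,\qquad z_0=X\tra c/\sqrt u,\qquad \Phi=\sqrt u\,K_v^{1/2}X .
\]
Here $B\succeq0$, because $A'-cc\tra/u$ is a Schur complement of $A_v$.
Since $T$ commutes with $\hat P$, completing the square with \eqref{eq:row} gives
\[
\Sigma_{v-1}(P)=B+z_0z_0\tra+\Phi\tra\Phi,\qquad
\Sigma_v(P)=B+(z+e)(z+e)\tra,
\]
where $z=z_0+\Phi\tra\xi_v$ and $e=T\tra\Phi\tra\delta_v$.
Suppose that $P$ is determined by the past and that $\Sigma_{v-1}(P)\preceq I$.
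Lemma~\ref{lem:step}, with $\rho=\|T\|_{\mathrm{op}}|\delta_v|$, then gives
\begin{equation}
\E F(\Sigma_v(P))\le\E F(\Sigma_{v-1}(P))+C(1+\varepsilon^{-2})\,\E|\delta_v|^2 .
\label{eq:drift}
\end{equation}
If $u=0$, then $c=0$ and $\Sigma_v(P)=\Sigma_{v-1}(P)$, so \eqref{eq:drift} still holds.

\emph{Discarding large directions.}
We maintain the condition $\Sigma\preceq I$ by a variant of Cuculescu's projections \cite{cuculescu}.
Start with $P_{-1}=I_k$.
For $v\ge0$, suppose that $\Sigma_v(P_{v-1})$ has $r_v$ eigenvalues larger than one.
Each corresponding eigenvector consists of two halves in $\mathbb R^k$.
Let $P_v$ project onto the vectors in the range of $P_{v-1}$ that are orthogonal to all these halves.
The rank drops by at most $2r_v$, and $\hat P_v$ annihilates the $r_v$ eigenvectors.
Each of them contributed exactly one to $F$, and compression cannot increase any ordered eigenvalue.
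Therefore
\[
\Sigma_v(P_v)\preceq I,\qquad F(\Sigma_v(P_v))+r_v\le F(\Sigma_v(P_{v-1})) .
\]
Combine this with \eqref{eq:drift} for $P=P_{v-1}$, and sum over $v$.
Since $F(\Sigma_0(I_k))\le2\varepsilon^2\operatorname{tr}A_0$,
\[
\E\Big[F(\Sigma_n(P_n))+\sum_{v=0}^nr_v\Big]\le2\varepsilon^2\,\E\|J\|_F^2+C(1+\varepsilon^{-2})H .
\]

The lower right block of $\Sigma_n(P_n)$ is the Gram matrix of $(J'-J)P_n$, so $\clip{(J'-J)P_n}^2\le F(\Sigma_n(P_n))$.
The remainder $(J'-J)(I-P_n)$ has rank at most $2\sum_vr_v$.
Hence
\[
\E\clip{J-J'}^2\le4\varepsilon^2\,\E\|J\|_F^2+C(1+\varepsilon^{-2})H .
\]
The coupling does not depend on $\varepsilon$, so we may optimize over it.
\end{proof}

One consequence is that, when $k$ is large, the average spectrum describes almost every draw.

\begin{corollary}
Suppose that $\E\|J\|_F^2=k$.
Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and $1$-Lipschitz, and put $\bar\psi(J)=\frac1k\sum_i\psi(s_i)$.
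For $0<t\le1$,
\[
\PP\big(|\bar\psi(J)-\E\bar\psi(J)|\ge t\big)\le2e^{-t^4k/C}.
\]
\end{corollary}

\begin{proof}
Adding a matrix $X$ changes $\bar\psi$ by at most $\|X\|_F/\sqrt k$, by Mirsky's inequality, and by at most $\rank(X)/k$, by interlacing.
As $\clip{J-J'}^2\le k$, it follows that $|\bar\psi(J)-\bar\psi(J')|\le2\clip{J-J'}/\sqrt k$.
Let $\QQ$ be $\PP$ conditioned on either one-sided deviation, whose probability is then $e^{-H}$.
If $H\le k$, Theorem~\ref{thm:stable} gives $t\le C(H/k)^{1/4}$.
So $H\ge t^4k/C$ in all cases.
\end{proof}

\section{Reducing the pathology to one dimension}
\label{sec:one}

This section proves that $R_k$ and $V_k$ approach zero together and approach one together.
All architectures are now isotropic.

The link between the two is a Gaussian integral.
Let $y\sim\mathcal N(0,I_k)$ be independent of the network and of $Z$, and let $\gamma=|y|^2/2$.
By isotropy, $y\tra Sy$ has the law of $2\gamma Z$.
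Averaging $\exp(-h\,y\tra Sy/2)$ in two orders gives
\begin{equation}
\E\det(I+hS)^{-1/2}=\E e^{-\Lambda(h\gamma)},\qquad h>0 .
\label{eq:dual}
\end{equation}

\subsection{From one input to many}

\begin{lemma}
\label{lem:easy}
We have $R_k\ge V_k/4$ and $1-R_k\le C(1-V_k)^{1/2}$.
\end{lemma}

\begin{proof}
Let $0<h\le1$.
Since $\E e^{\gamma/2}=2^{k/2}$,
\[
\E e^{-\min\{h\gamma,k\}}\le(1+h)^{-k/2}+e^{-k}2^{k/2}e^{-k/(2h)}\le(1+h)^{-k/2}\big(1+e^{-1/(2h)}\big).
\]
Concavity and monotonicity give $\Lambda(t)\ge V_k\min\{t,k\}$.
As $V_k\le1$, the right side of \eqref{eq:dual} is at most $(\E e^{-\min\{h\gamma,k\}})^{V_k}$.
Applying Jensen's inequality to the left side, we get
\begin{equation}
\frac1k\,\E\sum_i\log(1+hs_i^2)\ge V_k\big(\log(1+h)-2e^{-1/(2h)}\big).
\label{eq:logdet}
\end{equation}
The left side is at most $\sqrt h\,R_k$.
Taking $h=1/10$ proves the first claim.

For the second, put $y_i=(1+hs_i^2)/(1+h)$, so that $\frac1k\E\sum_iy_i=1$.
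We have $\log y_i\le y_i-1-(\sqrt{y_i}-1)^2$.
Also $|\sqrt{y_i}-1|\ge h|s_i-1|/4$, because $\sqrt{y_i}+1\le2(s_i+1)$.
The left side of \eqref{eq:logdet} is therefore at most $\log(1+h)-h^2(1-R_k)/8$, and
\[
h^2(1-R_k)/8\le(1-V_k)h+2e^{-1/(2h)}\le(1-V_k)h+Ch^3 .
\]
Take $h=(1-V_k)^{1/2}$.
\end{proof}

\subsection{From many inputs to one}

The converse uses the same architecture with more inputs.
Write $J^{(m)}$ and $S^{(m)}$ for the matrices with $m$ inputs.

\begin{lemma}
\label{lem:hard}
For every integer $r\ge1$,
\[
\Big(\frac1{rk}\E\clip{J^{(rk)}}^2\Big)^{1/2}\le\sqrt{(1+2/r)V_k}+C(V_k/r)^{1/4}.
\]
\end{lemma}

\begin{proof}
Work with $rk$ inputs.
Let $\QQ$ have density proportional to $\det(I+2S/r)^{-1/2}$ with respect to $\PP$, and let $H$ be its relative entropy.
By \eqref{eq:dual} and two applications of Jensen's inequality,
\[
H+\tfrac12\E_\QQ\log\det(I+2S/r)=-\log\E e^{-\Lambda(2\gamma/r)}\le\E\Lambda(2\gamma/r)\le\Lambda(k).
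\]
Both terms on the left are nonnegative, so each is at most $kV_k$.
Since $\log(1+2\lambda/r)\ge\frac2{r+2}\min\{\lambda,1\}$, the Jacobian $J'$ under $\QQ$ satisfies $\E\clip{J'}^2\le(r+2)kV_k$.
Theorem~\ref{thm:stable} gives $\E\clip{J-J'}^2\le Crk\sqrt{V_k/r}$.
The triangle inequality finishes the proof.
\end{proof}

Let $d_k=\frac1k\E\|S^{(k)}-I\|_*$, where $\|\cdot\|_*$ is the sum of the singular values.

\begin{lemma}
\label{lem:double}
We have $d_k\le\sqrt{8(1-R_k)}$, and $d_{rk}\le2r\,d_k$ for every integer $r\ge1$.
\end{lemma}

\begin{proof}
The first claim is Cauchy--Schwarz applied to $|s_i-1|(s_i+1)$.

For the second, divide $S^{(rk)}-I$ into $r^2$ blocks of size $k\times k$.
It suffices to show that each block $X$ has $\E\|X\|_*\le2kd_k$.
The compression of $S^{(rk)}-I$ to any fixed $k$-dimensional subspace has the law of $S^{(k)}-I$, which covers the diagonal blocks.
For an off-diagonal block, $X+X\tra$ is the difference between the compressions to the subspaces $\{(y,y)\}$ and $\{(y,-y)\}$ of the two coordinate blocks involved.
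So $\E\|X+X\tra\|_*\le2kd_k$.

Let $\Omega$ be an independent, uniformly random $k\times k$ orthogonal matrix.
By isotropy, $\Omega X$ has the law of $X$.
The second moments of the entries of $\Omega$ give
\[
\E_\Omega\big[\Omega\tra\big(\Omega X+(\Omega X)\tra\big)\big]=(1+1/k)X .
\]
Hence $\E\|X\|_*\le\E\|X+X\tra\|_*$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every isotropic architecture scaled so that $\E S=I$, and every $k\ge1$,
\[
\tfrac14V_k\le R_k\le CV_k^{1/4},\qquad
1-R_k\le C(1-V_k)^{1/2},\qquad
1-V_k\le C(1-R_k)^{1/10}.
\]
In particular, for any family of such architectures and input dimensions, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $c>0$, every member has in expectation at least $ck$ singular values above $c$.
\item[(b)] For some $c>0$, every member satisfies $\PP(Z\le c)\le e^{-ck}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:easy} gives two of the four inequalities.
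Treating singular values below and above one separately, Cauchy--Schwarz gives $R_k\le2(\frac1k\E\clip J^2)^{1/2}$.
Lemma~\ref{lem:hard} with $r=1$ then yields $R_k\le CV_k^{1/4}$.

For general $r$, the left side in Lemma~\ref{lem:hard} is at least $1-d_{rk}$, and the right side is at most $1-\frac12(1-V_k)+Cr^{-1/4}$.
By Lemma~\ref{lem:double}, $1-V_k\le4r\,d_k+Cr^{-1/4}$.
Taking $r=\lceil d_k^{-4/5}\rceil$ gives
\begin{equation}
1-V_k\le C\,d_k^{1/5}\le C(1-R_k)^{1/10}.
\label{eq:vd}
\end{equation}

By \eqref{eq:fraction}, statement (a) says that $R_k$, and hence $V_k$, is bounded away from zero.
Markov's inequality gives $\PP(Z\le V_k/2)\le e^{-kV_k/2}$, so (a) implies (b).
Conversely, (b) gives $V_k\ge-\frac1k\log\big(1-(1-e^{-ck})^2\big)$.
This bound is positive for each $k$ and tends to $c$ as $k\to\infty$, so its infimum is positive.
\end{proof}

\section{Reading the pathology from the wiring}
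\label{sec:paths}

This section replaces $V_k$ by a quantity that involves no random weights.
We call an isotropic architecture \emph{diagonal} if
\[
K_v=\diag(p_{v0}I_k,\,p_{v1},\dots,p_{v,v-1})
\]
and the outputs are $\sqrt{o_v}\,z_v$ for some $o_v\ge0$.
Stationary product kernels give diagonal $K_v$, as observed in \cite{duvenaud}.
This class allows any skip connections that carry their own random weights, but excludes residual connections.

\subsection{Random paths}

Remove the neurons whose gradient vanishes identically, and rescale the others so that each partial derivative with respect to $x$ has mean square one.
This leaves $S$ unchanged, and ensures that $\sum_{j=0}^{v-1}p_{vj}=1$ and $\sum_vo_v=1$.

A \emph{random path} starts at neuron $v$ with probability $o_v$, steps from $v$ to $j$ with probability $p_{vj}$, and stops on reaching the input $0$.
We identify a path $\pi$ with its set of neurons, and write $\mu$ for its law.
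With one input, the derivative of neuron $v$ is conditionally Gaussian, so its square satisfies $Z_v=\zeta_v^2\sum_jp_{vj}Z_j$, where $Z_0=1$ and the $\zeta_v$ are independent standard normals.
Thus
\begin{equation}
Z=\sum_\pi\mu(\pi)\prod_{v\in\pi}\zeta_v^2 .
\label{eq:polymer}
\end{equation}
Let $\PP_\pi$ be the law of $\zeta$ reweighted by $\prod_{v\in\pi}\zeta_v^2$.
The coordinates remain independent under $\PP_\pi$.

For $b>1$ and a function $\varphi$ from paths to $[0,1]$, define the collision energy and the capacity by
\begin{align*}
\En_b(\varphi)&=\sum_{\pi,\pi'}\mu(\pi)\mu(\pi')\varphi(\pi)\varphi(\pi')\big(b^{|\pi\cap\pi'|}-1\big),\\
\Capa_b(k)&=\max_\varphi\big[\mu(\varphi)-k\,\En_b(\varphi)\big]\in[0,1],
\end{align*}
where $\mu(\varphi)$ is the mean of $\varphi$.
We identify sets of paths with their indicator functions.
The capacity is near one when removing a small fraction of the paths leaves an energy much smaller than $1/k$.

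Both the exponential and the removal of paths are needed.
With $\ell^2$ parallel chains of $\ell$ neurons each, the mean number of collisions is $1/\ell$, yet $R_1\le\ell(2/\pi)^{\ell/2}\to0$.
In the other direction, attaching a very long chain with a tiny output weight makes $\En_b(1)$ as large as we like while hardly changing $R_k$.

\subsection{Few collisions suffice}

We use Harris's inequality \cite{harris}: two bounded decreasing functions of independent real variables are nonnegatively correlated.
The next proof is Janson's argument \cite{janson}, applied to \eqref{eq:polymer}.

\begin{lemma}
\label{lem:janson}
We have $V_k\ge\Capa_3(k)$.
\end{lemma}

\begin{proof}
Let $Z_\varphi\le Z$ be the sum \eqref{eq:polymer} with $\mu$ replaced by $\mu\varphi$.
Given $\pi$, write $Z_\varphi=Z'+Z''$, where $Z'$ collects the paths that meet $\pi$.
The variable $Z''$ has the same law under $\PP_\pi$ as under $\PP$.
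By Harris's inequality,
\[
\E_\pi e^{-tZ_\varphi}\ge\E_\pi e^{-tZ'}\;\E e^{-tZ''}\ge(1-t\,\E_\pi Z')\,\E e^{-tZ_\varphi}.
\]
Since $\E\zeta_v^4=3$, and $3^N\le2(3^N-1)$ for $N\ge1$, it follows that
\[
-\frac{d}{dt}\log\E e^{-tZ_\varphi}
=\sum_\pi\mu(\pi)\varphi(\pi)\frac{\E_\pi e^{-tZ_\varphi}}{\E e^{-tZ_\varphi}}
\ge\mu(\varphi)-2t\,\En_3(\varphi).
\]
Integrate from $0$ to $k$.
\end{proof}

\subsection{Few collisions are necessary}

In this subsection $b=9/8$ and $\En=\En_b$.
We introduce weights that fluctuate less than $\zeta_v^2$.
Let $U_v$ be the uniform variable obtained by applying the distribution function of $|\zeta_v|$ to $|\zeta_v|$.
Put $a_v=\frac32\sqrt{U_v}$, so that $\E a_v=1$ and $\E a_v^2=b$.
Write $a_\pi=\prod_{v\in\pi}a_v$.
For a set of paths $\cT$, define
\[
Y_\pi(U)=\sum_{\pi'\in\cT:\ \pi'\cap\pi\ne\emptyset}\mu(\pi')\,a_{\pi'} .
\]
The first lemma converts a bound on $Y_\pi$ in probability into a bound on the energy.

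\begin{lemma}
\label{lem:plant}
Let $y,q>0$ and $\cT'\subseteq\cT$.
If $\PP_\pi(Y_\pi\le y)\ge q$ for all $\pi\in\cT'$, then $\En(\cT')\le2y/q^2$.
\end{lemma}

\begin{proof}
The quantile function $\chi$ of $|\zeta_v|$ is convex, with $\chi(0)=0$.
So for $v\in\pi$ and $t\in[0,1]$,
\[
\PP_\pi(U_v\le t)=t\int_0^1\chi(ts)^2\,ds\le t^3 .
\]
Let $U^\pi$ be $U$ with its coordinates in $\pi$ replaced by their cube roots.
The display shows that $U$ under $\PP_\pi$ stochastically dominates $U^\pi$ under $\PP$.
As $Y_\pi$ is increasing, the event $\mathcal A_\pi=\{Y_\pi(U^\pi)\le y\}$ has $\PP$-probability at least $q$ for $\pi\in\cT'$.
These events are decreasing, so $\PP(\mathcal A_\pi\cap\mathcal A_{\pi'})\ge q^2$ for $\pi,\pi'\in\cT'$.

The weight $a_\pi a_{\pi'}$ has mean $b^{|\pi\cap\pi'|}$.
Reweighting by it gives $U$ the law of the vector $U^{\pi,\pi'}$ whose coordinate $v$ is $U_v$, $U_v^{2/3}$ or $U_v^{1/2}$, according as $v$ lies on zero, one or two of the paths.
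Coordinate by coordinate, $U^{\pi,\pi'}\le\sqrt{U^\pi U^{\pi'}}$.
Since $Y_\pi$ is a nonnegative combination of monomials, Cauchy--Schwarz gives
\[
Y_\pi(U^{\pi,\pi'})^2\le Y_\pi(U^\pi)\,Y_\pi(U^{\pi'}).
\]
Separating the paths that meet $\pi'$ from those that do not,
\[
Y_\pi(U^{\pi'})\le Y_{\pi'}(U^{\pi'})+Y_\pi(U)\le Y_{\pi'}(U^{\pi'})+Y_\pi(U^\pi).
\]
Thus $Y_\pi(U^{\pi,\pi'})\le2y$ on $\mathcal A_\pi\cap\mathcal A_{\pi'}$.
For $\pi\in\cT'$ we conclude that
\begin{align*}
2y\ge\E\big[a_\pi Y_\pi\mathbf 1\{Y_\pi\le2y\}\big]
&=\sum_{\pi'\in\cT:\ \pi'\cap\pi\ne\emptyset}\mu(\pi')\,b^{|\pi\cap\pi'|}\,\PP\big(Y_\pi(U^{\pi,\pi'})\le2y\big)\\
&\ge q^2\sum_{\pi'\in\cT'}\mu(\pi')\big(b^{|\pi\cap\pi'|}-1\big).
\end{align*}
Multiply by $\mu(\pi)$ and sum over $\cT'$.
\end{proof}

\begin{lemma}
\label{lem:prune}
For every $\theta\in(0,1)$ and $x>0$ there is a set of paths $\cT$ with
\[
k\,\En(\cT)\le x,\qquad \theta+(1-\theta)\mu(\cT)\ge V_k-\frac{C}{\theta^6x}.
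\]
\end{lemma}

\begin{proof}
We remove paths in rounds, and show that all the removed paths can be suppressed by a change of prior with small entropy.

\emph{The cost of damping.}
Call $\rho=(\rho_v)$ a \emph{damping} if each $\rho_v$ is a nonnegative function of $\zeta_1,\dots,\zeta_{v-1}$.
Put
\[
\|\rho\|^2=\E\sum_v\rho_v^2,\qquad \alpha_\rho(\pi)=\E_\pi\exp\Big(-\sum_{v\in\pi}\rho_v\Big).
\]
The map $\zeta_v'=e^{-\rho_v/2}\zeta_v$ is triangular and invertible.
The law of $\zeta'$ therefore has relative entropy $H=\frac12\E\sum_v(e^{-\rho_v}-1+\rho_v)\le\|\rho\|^2/4$.
The Gibbs variational inequality $\Lambda(k)\le k\,\E Z(\zeta')+H$ becomes
\begin{equation}
\sum_\pi\mu(\pi)\,\alpha_\rho(\pi)\ge V_k-\frac{\|\rho\|^2}{4k}.
\label{eq:damp}
\end{equation}

\emph{One round.}
Given $\cT$ with $\En(\cT)>0$, put $y=\theta^3\En(\cT)/96$ and
\[
\rho_v=\frac1y\sum_{\pi'\in\cT:\ v\in\pi'}\mu(\pi')\prod_{j\in\pi',\,j<v}a_j,\qquad
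\cT'=\{\pi\in\cT:\alpha_\rho(\pi)\ge\theta\}.
\]
In the expansion of $y^2\|\rho\|^2$, a pair of paths with $N$ common neurons has coefficient $1+b+\dots+b^{N-1}=8(b^N-1)$.
Hence
\begin{equation}
\|\rho\|=\sqrt{8\En(\cT)}/y\le C\theta^{-3}\En(\cT)^{-1/2}.
\label{eq:norm}
\end{equation}

Fix $\pi\in\cT'$, and let $\omega_v=\exp(-\sum_{j\in\pi,\,j\le v}\rho_j)$.
This is a function of $\zeta_1,\dots,\zeta_{v-1}$.
Suppose that $v$ is the largest neuron common to $\pi$ and $\pi'$.
Under $\PP_\pi$, the weights $a_j$ with $j\in\pi'$ and $j>v$ have mean one and are independent of the earlier variables.
Also $a_v\le\frac32$ and $\omega_n\le\omega_v$.
So $\E_\pi[\omega_na_{\pi'}]\le\frac32\E_\pi[\omega_v\prod_{j\in\pi',\,j<v}a_j]$.
Summing over $\pi'$,
\[
\E_\pi[\omega_nY_\pi]\le\tfrac32\,y\,\E_\pi\sum_{v\in\pi}\omega_v\rho_v\le\tfrac32\,y,
\]
because $\omega_v\rho_v\le\omega_{v-1}-\omega_v$ for $v\in\pi$.
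It follows that
\[
\theta\le\E_\pi\omega_n\le\PP_\pi(Y_\pi\le3y/\theta)+\theta/2 .
\]
Lemma~\ref{lem:plant} now gives $\En(\cT')\le24y/\theta^3=\En(\cT)/4$.

\emph{Iteration.}
Start with all paths, and repeat this round while the energy exceeds $x/k$.
The process ends after finitely many rounds, with a set $\cT$.
Let $\rho$ be the sum of the dampings used.
The energy falls by a factor of at least four in each round, so \eqref{eq:norm} sums to $\|\rho\|\le C\theta^{-3}\sqrt{k/x}$.
Every removed path has $\alpha_\rho(\pi)<\theta$, and every other path has $\alpha_\rho(\pi)\le1$.
Substituting in \eqref{eq:damp} proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:paths}
For every diagonal architecture scaled so that $\E S=I$, and every $k\ge1$,
\[
\tfrac14\Capa_3(k)\le R_k\le C\,\Capa_{9/8}(k)^{1/36},
\]
\[
1-R_k\le C\big(1-\Capa_3(k)\big)^{1/2},\qquad
1-\Capa_{9/8}(k)\le C(1-R_k)^{1/14}.
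\]
\end{theorem}

\begin{proof}
The two bounds involving $\Capa_3$ follow from Lemmas~\ref{lem:janson} and~\ref{lem:easy}.

Apply Lemma~\ref{lem:prune} with $\theta=V_k/3$ and $x=C_1V_k^{-7}$, for a large absolute constant $C_1$.
It gives $\mu(\cT)\ge V_k/3$ and $k\En(\cT)\le x$.
The choice $\varphi=\frac{V_k}{6x}\mathbf 1_\cT$ shows that $\Capa_{9/8}(k)\ge V_k^2/(36x)\ge V_k^9/C$.
Combine this with $R_k\le CV_k^{1/4}$.

For the last bound, apply Lemma~\ref{lem:prune} with $rk$ in place of $k$, $\theta=1/2$ and $x=\sqrt r$.
Then $k\En(\cT)\le r^{-1/2}$.
By \eqref{eq:vd} and Lemma~\ref{lem:double},
\[
1-\Capa_{9/8}(k)\le2(1-V_{rk})+Cr^{-1/2}\le C(r\,d_k)^{1/5}+Cr^{-1/2}.
\]
With $r=\lceil d_k^{-2/7}\rceil$, this is at most $Cd_k^{1/7}\le C(1-R_k)^{1/14}$.
\end{proof}

\paragraph{Interpretation as a factor in width.}
Replace every neuron by 16 copies, dividing its outgoing variances and its $o_v$ equally among them.
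Two paths through the same original neuron now use the same copy with probability $1/16$, independently at each neuron.
Since $1+2/16=9/8$, the capacity $\Capa_3$ of the wider network is at least the capacity $\Capa_{9/8}$ of the original.
Write $R_k^{\mathrm{wide}}$ for the mean singular value of the wider network.
Along any sequence of diagonal architectures and input dimensions,
\begin{align*}
R_k\to1\ &\Longrightarrow\ \Capa_{9/8}(k)\to1\ \Longrightarrow\ R_k^{\mathrm{wide}}\to1,\\
R_k^{\mathrm{wide}}\to0\ &\Longrightarrow\ \Capa_{9/8}(k)\to0\ \Longrightarrow\ R_k\to0 .
\end{align*}

\section{Fixing the pathology while keeping paths long}
\label{sec:fix}

We now evaluate the criterion for networks that repeat one pattern of skip connections at every layer.

Take $L$ layers of width $D$, and a probability distribution $\kappa$ on $\{1,2,\dots\}\cup\{\infty\}$.
A neuron in layer $\ell$ gives variance $\kappa(j)/D$ to each neuron of layer $\ell-j$, for $1\le j<\ell$.
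It gives the rest of its unit variance to the input.
The outputs are the neurons of layer $L$, with $o_v=1/D$.

Counted backwards from the output, the layers on a random path form a renewal process with increments $\kappa$.
Let $u_j$ be the probability that the path visits layer $L-j$, and define
\[
\Leff=\sum_{j=0}^{L-1}u_j^2 .
\]

\begin{corollary}
\label{cor:renewal}
Along any sequence of choices of $(\kappa,L,D,k)$, we have $R_k\to1$ if and only if $k\Leff/D\to0$.
If $k\Leff/D\to\infty$ then $R_k\to0$, and the converse holds when $k\to\infty$.
\end{corollary}

\begin{proof}
Let $\nu$ be the number of layers shared by two independent paths $\pi,\pi'$, so that $\E\nu=\Leff$.
In each shared layer the paths collide independently with probability $1/D$.
The shared layers again form a renewal process, which gives $\E\binom\nu j\le\Leff^j$.
If $\Leff\le D/4$, then $\En_3(1)=\E(1+2/D)^\nu-1\le4\Leff/D$.
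In that case, constant functions $\varphi$ give
\begin{equation}
\Capa_3(k)\ge\max_{0\le x\le1}\big(x-4x^2k\Leff/D\big).
\label{eq:lower}
\end{equation}

For the other direction, the renewal property gives $\PP(\nu>i+j)\le\PP(\nu>i)\PP(\nu>j)$.
Summing over blocks of integer length $t$ shows that $\PP(\nu\le t)\le t/\Leff$, and this extends to all real $t>0$.
If $\mu(\varphi)=x$, then
\[
\E[\varphi(\pi)\nu]\ge\int_0^\infty(x-t/\Leff)_+\,dt=x^2\Leff/2 .
\]
Let $\varphi_j=\E[\varphi(\pi)\mathbf 1\{\pi\text{ visits layer }L-j\}]$, so that $\E[\varphi(\pi)\nu]=\sum_ju_j\varphi_j$.
Use $(9/8)^N-1\ge N/8$, and then Cauchy--Schwarz within layers and across layers:
\[
\En_{9/8}(\varphi)\ge\frac1{8D}\sum_j\varphi_j^2\ge\frac{(\sum_ju_j\varphi_j)^2}{8D\Leff}\ge\frac{x^4\Leff}{32D}.
\]
Therefore
\begin{equation}
\Capa_{9/8}(k)\le\max_{0\le x\le1}\big(x-x^4k\Leff/(32D)\big).
\label{eq:upper}
\end{equation}

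The claims follow from \eqref{eq:lower}, \eqref{eq:upper} and Theorem~\ref{thm:paths}.
The condition $\Leff\le D/4$ holds eventually if $k\Leff/D\to0$.
It also holds eventually along any subsequence on which $k\to\infty$ and $k\Leff/D$ is bounded.
\end{proof}

Such a network thus retains about $D/\Leff$ degrees of freedom, while the mean number of layers on a path is $\sum_ju_j$.
The table compares the two sums up to constant factors, which may depend on $\alpha$.
In the last three rows, $\kappa$ has generating function $1-(1-t)^\alpha$ with $0<\alpha<1$, so $\kappa(j)\asymp j^{-1-\alpha}$.
The $u_j$ then have generating function $(1-t)^{-\alpha}$, so $u_j\asymp(j+1)^{\alpha-1}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Connectivity & Mean path length & $\Leff$\\
\midrule
Standard: $\kappa(1)=1$ & $L$ & $L$\\
Input-connected: $\kappa(1)=1-q$, $\kappa(\infty)=q$ & $\min\{L,1/q\}$ & $\min\{L,1/q\}$\\
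Power law, $\alpha>1/2$ & $L^\alpha$ & $L^{2\alpha-1}$\\
Power law, $\alpha=1/2$ & $\sqrt L$ & $1+\log L$\\
Power law, $\alpha<1/2$ & $L^\alpha$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

The input-connected network has the same threshold as a standard network with the same mean path length.
Power-law connections with $\alpha<1/2$ do better.
They are nearly isometric whenever $k/D$ is small, uniformly in $L$, while their mean path length diverges.

\section{Dropout and rectifiers}
\label{sec:dropout}

Dropout has no effect on an infinitely wide hidden layer, apart from rescaling \cite{duvenaud}.
This section shows that at finite width it changes only one constant in the path criterion.

By \emph{dropout} we mean multiplying each neuron by $\sqrt{\eta_v}$, where the $\eta_v$ are independent and equal $1/p$ with probability $p$, and $0$ otherwise.
By a \emph{rectifier network} we mean one in which each neuron applies $t\mapsto\sqrt2\max\{t,0\}$ to an affine function of its arguments.
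The weights are independent zero-mean Gaussians with variances $p_{vj}$.
The biases are independent zero-mean Gaussians with positive variance.

\begin{theorem}
For diagonal architectures with dropout, Theorem~\ref{thm:paths} holds with $\Capa_{3/p}$ in place of $\Capa_3$.
For rectifier networks with a diagonal architecture, it holds with $\Capa_6$ in place of $\Capa_3$.
\end{theorem}

\begin{proof}
With dropout, the weights in \eqref{eq:polymer} become $\eta_v\zeta_v^2$, which have mean one and second moment $3/p$.
The proof of Lemma~\ref{lem:janson} gives $V_k\ge\Capa_{3/p}(k)$.
Lemma~\ref{lem:easy} uses only isotropy and $\E S=I$, so it still applies.

For the other two bounds, replace $V_k$ by
\[
\tilde V_k=-\frac1k\,\E\log\E\big[e^{-kZ}\mid\eta\big]\in(0,1].
\]
Given $\eta$, the network is isotropic and has the form \eqref{eq:model}.
In the proof of Lemma~\ref{lem:hard}, define $\QQ$ and apply Theorem~\ref{thm:stable} conditionally on $\eta$.
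Averaging over $\eta$, with Cauchy--Schwarz for the square root, proves that lemma for $\tilde V_k$.
Lemma~\ref{lem:double} is unchanged.
Hence $R_k\le C\tilde V_k^{1/4}$ and $1-\tilde V_k\le Cd_k^{1/5}$.

The dampings in Lemma~\ref{lem:prune} do not depend on $\eta$, and $\E\eta_v=1$.
Applying the Gibbs inequality conditionally on $\eta$ and averaging therefore gives \eqref{eq:damp} with $\tilde V_k$.
The remaining steps of Lemma~\ref{lem:prune} and Theorem~\ref{thm:paths} apply as written.

In a rectifier network, condition on the neurons before $v$.
The pre-activation of $v$ and its gradient $g$ are jointly Gaussian with mean zero.
Changing the sign of both preserves their law and preserves $gg\tra$.
The event that $v$ is active thus has probability $1/2$, and is independent of $gg\tra$.
In a diagonal architecture, $S$ and the conditional covariances of later gradients depend only on such outer products.
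So $S$ has the same law as under dropout with $p=1/2$.
\end{proof}

For rectifiers, the factor of 16 in width becomes 40.

\section{Related work}

\subsubsection*{Deep Gaussian processes}
Our question and the use of the Jacobian spectrum come from \cite{duvenaud}.
Dunlop et al.\ \cite{dunlop} treated deep GPs as Markov chains in depth, and Kozdoba and Mannor \cite{kozdoba} located the sharp bandwidth at which a chain degenerates.
Perlino et al.\ \cite{perlino} defined deep GPs on directed acyclic graphs, and gave sufficient conditions for two fixed inputs to remain distinguishable.
These results concern function values at finitely many inputs or limiting priors, rather than the number of directions preserved by a general graph.

\subsubsection*{Depth, width and skip connections}
Hanin \cite{hanin} and Hanin and Nica \cite{haninnica} showed, using sums over paths, that the sum of reciprocal widths controls gradient fluctuations in fully connected networks.
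The first row of our table agrees with this depth-to-width law.
The closest work on skip connections at finite width is that of Littwin, Galanti and Wolf \cite{littwin}.
They bound normalized variances of the tangent kernel in residual networks, and obtain a depth-independent bound for uniformly weighted dense networks.
Jacobian spectra at infinite width were computed for chains in \cite{pennington} and for residual networks in \cite{tarnowski}.
Bhardwaj, Li and Marculescu \cite{bhardwaj} related the density of skip connections to layerwise Jacobians.
We know of no earlier necessary and sufficient condition that is uniform over both the wiring and the input dimension.

Building on the path picture of \cite{veit}, Everett \cite{everett} argued that residual networks preserve rank by favoring short paths.
Section~\ref{sec:fix} shows that, for skip connections with their own random weights, rank can be preserved while the mean path length diverges.

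\subsubsection*{Directed polymers}
Equation~\eqref{eq:polymer} is the partition function of a directed polymer.
Exponential moments of collisions are the classical sufficient condition for such a sum to stay away from zero \cite{bolthausen,bpp}.
On general graphs, the condition without removal of paths is not necessary \cite{cosco}.
Our capacity is modeled on the one used for percolation on trees \cite{lyons}.
Reweighting along a path is the size-biasing method of \cite{lpp}, and suppressing a partition function at small entropy cost is standard for pinning models \cite{glt}.
The exponent $\alpha=1/2$ and the sum $\sum_ju_j^2$ are familiar from the Harris criterion for those models \cite{berger}.
Theorem~\ref{thm:paths} connects these scalar ideas to the whole spectrum, through an energy threshold of $1/k$.

\subsubsection*{Concentration of spectra}
Deriving concentration from a sequential coupling is Marton's method \cite{marton}.
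Guionnet and Zeitouni \cite{guionnet} proved concentration of spectral measures for matrices with independent entries, using Lipschitz dependence on those entries.
A deep Jacobian is not a Lipschitz function of its weights, and Lemma~\ref{lem:step} takes the place of that property.

\section{Conclusions}

For networks of stationary GPs with isotropic inputs, we showed that the lower tail of a single derivative decides how many degrees of freedom survive on the root-mean-square scale.
This holds for any depth and any wiring among the neurons.
For diagonal architectures, collisions between two random paths give the same answer up to a constant factor in width.
The criterion explains the effect of input connections, and identifies architectures that preserve the spectrum with much longer paths.

We have not optimized the exponents or the factor of 16.
Our results concern the prior, and do not describe the shape of a Jacobian whose overall size has already vanished.
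Extending the criterion to that regime, and to networks with shared weights, remains open.

\end{document}
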